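\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof for a Non-Monotone}

\vspace{5pt}

{\Large \bf Conjugate Subgradient Type Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We give a short proof of Konnov's convergence theorem for his non-monotone
conjugate subgradient method, under the original assumptions. One scalar
inequality, preserved by the iterations, replaces the case analysis of the
restarts and reduces the theorem to the usual distance estimate for
subgradient steps. The same argument shows that the level parameter of the
method may be any number exceeding the initial function value.

\medskip
\noindent {\bf Key words:} Convex minimization; non-smooth functions; conjugate
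subgradient method; restarts; convergence.
\end{abstract}

\section{Introduction} \label{sc:1}

Let $f$ be a finite convex function on $\mathbb{R}^{n}$ whose value and one
subgradient can be computed at each point. We are concerned with the problem
\begin{equation} \label{eq:1.1}
 \min_{x \in \mathbb{R}^{n}} f(x),
\end{equation}
and write $f^{*}$ for its optimal value and $X^{*}$ for its solution set.

The cheapest approach to (\ref{eq:1.1}) is to move against the current
subgradient with prescribed step-sizes $\lambda_{k} \to 0$,
$\sum_{k} \lambda_{k}=\infty$; see \cite{Sho85,Pol87}. Its analysis is very
short. If the subgradients are bounded and the function values stay away from
$f^{*}$, then each late step reduces the squared distance to a solution by a
fixed multiple of $\lambda_{k}$, and this cannot go on forever. Other low cost
methods combine several subgradients into one direction. The conjugate
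subgradient methods \cite{Lem75,Wol75} and the aggregate method \cite{Kiw83} do
so in order to obtain descent, whereas the averaging methods of
\cite[Chapter IV]{MGN87} give up monotonicity.

Konnov \cite{Kon19} joined these ideas with the adaptive step-size rule of
\cite{Kon18} in a method that needs no line-search and has three kinds of
restart. His main theorem \cite[Theorem 1]{Kon19} says that the iterates have
an optimal limit point and that the record values tend to $f^{*}$. His proof,
the only one we know, separates three cases according to which restarts recur,
and treats each by a different tool. The first case uses a convex hull
representation of the direction and upper semicontinuity of the
subdifferential. The second splits again and uses a rate estimate for minimum
norm sequences. The third uses a deviation estimate for convex combinations of
subgradients and neighborhoods of level sets.

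In this paper we prove the theorem by one chain of implications, with no cases.
We show first that restarts never stop. If the function values stayed away from
$f^{*}$, the method would then preserve one scalar inequality, namely
(\ref{eq:3.5}) below. This inequality both excludes restarts caused by a short
direction and yields the classical distance estimate. We need no representation
of the direction through past subgradients, no semicontinuity and no rate
estimate. The only auxiliary result is a three-line property of the shortest
vector in a segment.

The ingredients have well-known origins. Projection arguments like
Lemma~\ref{lm:2.1} are standard for conjugate subgradient and bundle methods
\cite{Lem75,Wol75,Kiw83}. Inequality (\ref{eq:3.5}) is a recursive counterpart
of \cite[Lemma 3]{Kon19}, and the idea of carrying an error bound along with the
aggregated direction comes from \cite{Kiw83}. The final distance estimate and
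the ball that traps the iterates appear in the last case of Konnov's proof.
Our contribution is the shorter route through these ideas, together with
Theorem~\ref{thm:4.1}, which gives a condition on the level parameter that can
be checked at the starting point.

\section{Basic Preliminaries} \label{sc:2}

Below, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and
$$
E_{\alpha}=\{x \in \mathbb{R}^{n} \ | \ f(x) \leq \alpha\}.
$$
The subdifferential $\partial f(x)$ consists of the vectors $g$ such that
$f(y) \geq f(x)+\langle g,y-x\rangle$ for all $y$. We take three textbook facts
about a finite convex function on $\mathbb{R}^{n}$ from \cite{Roc70}. It is
continuous. Its subdifferentials are non-empty, and are uniformly bounded on
bounded sets. If one of its level sets is non-empty and bounded, then all of
them are compact.

Following \cite{Kon19}, we write ${\rm Nr\,conv}\{p,g\}$ for the shortest
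vector in the segment with endpoints $p$ and $g$.

\begin{lemma} \label{lm:2.1}
If $q={\rm Nr\,conv}\{p,g\}$, then $\|q\| \leq \|p\|$ and
$$
\langle g,p\rangle \geq \|q\|^{2}-\|g\|\sqrt{\|p\|^{2}-\|q\|^{2}}.
$$
\end{lemma}
{\bf Proof.} As the projection of the origin onto the segment, $q$ satisfies
$\langle v,q\rangle \geq \|q\|^{2}$ for $v=p$ and $v=g$. The first choice gives
$\|p-q\|^{2} \leq \|p\|^{2}-\|q\|^{2}$, and the second gives
$\langle g,p\rangle \geq \|q\|^{2}-\|g\|\,\|p-q\|$. \QED

\section{The Basic Method and Its Convergence} \label{sc:3}

The assumptions are those of \cite{Kon19}.

\medskip
{\bf (A1)} {\em $f$ is a finite convex function on $\mathbb{R}^{n}$.}

{\bf (A2)} {\em At least one level set $E_{\alpha}$ is non-empty and bounded.}
\medskip

\noindent In particular, $X^{*} \neq \emptyset$. In stating Konnov's method we
merge the assignments shared by two of the restarts, and omit a counter and a
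subgradient that are never used. The iterates are unchanged.

\medskip
\noindent {\bf Method (CSGM).}

{\em Step 0:} The data are a point $x^{0}$, numbers $\mu \in \mathbb{R}$ and
$\theta \in (0,1)$, and positive sequences $\{\alpha_{s}\}$, $\{\beta_{m}\}$,
$\{\eta_{t}\}$, $\{d_{t}\}$ tending to zero, with $\alpha_{s}<1$ and
$\sum_{m}\beta_{m}=\infty$. Start with $k=m=s=t=0$, $b=0$,
$\lambda_{0}=\beta_{0}$, $u^{0}=x^{0}$ and
$p^{0}=g^{0} \in \partial f(x^{0})$.

{\em Step 1:} If $\|p^{k}\| \leq \eta_{t}$, make a {\em norm restart}:
$p^{k}:=g^{k}$, $b:=0$, $t:=t+1$.

{\em Step 2:} Put $y^{k+1}:=x^{k}-\lambda_{k}p^{k}$ and
$b:=b+\lambda_{k}\|p^{k}\|$. If
\begin{equation} \label{eq:3.1}
 f(y^{k+1}) \leq f(x^{k})-\theta\lambda_{k}\|p^{k}\|^{2},
\end{equation}
keep $\lambda_{k+1}:=\lambda_{k}$. Otherwise put
$\lambda_{k+1}:=\alpha_{s}\beta_{m}$, $s:=s+1$.

{\em Step 3:} If (\ref{eq:3.1}) fails and $f(y^{k+1})>\mu$, put
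$x^{k+1}:=u^{k}$ and declare a {\em function value restart}. Otherwise put
$x^{k+1}:=y^{k+1}$, and declare a {\em distance restart} if $b>d_{t}$.

{\em Step 4:} Take $g^{k+1} \in \partial f(x^{k+1})$. Put $u^{k+1}:=x^{k+1}$ if
$f(x^{k+1})<f(u^{k})$, and $u^{k+1}:=u^{k}$ if not.

{\em Step 5:} If Step 3 declared a restart, put
$$
p^{k+1}:=g^{k+1}, \ \ b:=0, \ \ t:=t+1, \ \ s:=0, \ \ m:=m+1, \ \
\lambda_{k+1}:=\beta_{m}.
$$
Otherwise put $p^{k+1}:={\rm Nr\,conv}\{p^{k},g^{k+1}\}$. Increase $k$ by one
and return to Step 1.
\medskip

Thus $t$ counts all the restarts, $m$ counts those that are not norm restarts,
and $b$ is the length of the path traveled since the last restart. The point
$u^{k}$ is the best iterate so far:
$f(u^{k})=\varphi_{k}:=\min_{0 \leq i \leq k} f(x^{i})$.

The condition on $\mu$ in \cite{Kon19} is as follows. Fix $x^{*} \in X^{*}$, let
$B$ be the smallest closed ball with center $x^{*}$ that contains
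$E_{f(x^{0})}$, and let $\mu'$ satisfy $B \subseteq E_{\mu'}$. For
$\mu \geq \mu'$ we then have
\begin{equation} \label{eq:3.2}
 u^{k} \in E_{f(x^{0})} \subseteq B \subseteq E_{\mu} \quad \mbox{for all } k.
\end{equation}

\begin{theorem}[Konnov] \label{thm:3.1}
Under {\bf (A1)} and {\bf (A2)}, if $\mu \geq \mu'$, then

(i) some limit point of $\{x^{k}\}$ lies in $X^{*}$;

(ii) $\varphi_{k} \to f^{*}$ as $k \to \infty$.
\end{theorem}
{\bf Proof.} Since $\mu \geq f(x^{0})$, Step 3 keeps all the iterates in the
compact set $E_{\mu}$. Every direction is a convex combination of subgradients
at iterates, so one constant $C>0$ bounds all of $\|g^{k}\|$, $\|p^{k}\|$ and
$\|x^{k}-x^{*}\|$. As $f$ is continuous, both assertions will follow from
\begin{equation} \label{eq:3.3}
 \liminf_{k \to \infty} f(x^{k})=f^{*}.
\end{equation}

\textit{(a) Restarts never stop.} Suppose they do. From then on $t$ is fixed,
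$x^{k+1}=y^{k+1}$, and $\|p^{k}\|$ is non-increasing with a limit
$\sigma \geq \eta_{t}>0$. Since $b$ never exceeds $d_{t}$, its increments
$\lambda_{k}\|p^{k}\|$ tend to zero, so $\lambda_{k} \to 0$. By convexity and
Lemma~\ref{lm:2.1},
$$
\frac{f(x^{k})-f(x^{k+1})}{\lambda_{k}} \geq \langle g^{k+1},p^{k}\rangle
\geq \|p^{k+1}\|^{2}-C\sqrt{\|p^{k}\|^{2}-\|p^{k+1}\|^{2}} \to \sigma^{2}.
$$
Since $\theta\|p^{k}\|^{2} \to \theta\sigma^{2}<\sigma^{2}$, the test
(\ref{eq:3.1}) holds for all large $k$. Then $\lambda_{k}$ is eventually a
positive constant, contrary to $\lambda_{k} \to 0$. Hence $t \to \infty$.

\textit{(b) The invariant.} Suppose now that (\ref{eq:3.3}) is false. Then for
some $\delta>0$ and all large $k$,
\begin{equation} \label{eq:3.4}
 \langle g^{k},x^{k}-x^{*}\rangle \geq f(x^{k})-f(x^{*}) \geq 2\delta.
\end{equation}
We claim that, from a sufficiently late restart on, the current values satisfy
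\begin{equation} \label{eq:3.5}
 \langle p^{k},x^{k}-x^{*}\rangle \geq 2\delta-Cb
\end{equation}
both before and after Step 1. A restart of any kind sets $p^{k}=g^{k}$ and
$b=0$, and then (\ref{eq:3.5}) follows from (\ref{eq:3.4}). The move from
$x^{k}$ to $x^{k+1}=y^{k+1}$ lowers the left side by
$\lambda_{k}\|p^{k}\|^{2}$, and the right side by the no smaller amount
$C\lambda_{k}\|p^{k}\|$. Thus the inequality
$\langle p,x^{k+1}-x^{*}\rangle \geq 2\delta-Cb$ holds for $p=p^{k}$ with the
new $b$. It also holds for $p=g^{k+1}$ by (\ref{eq:3.4}), and hence for their
convex combination $p^{k+1}$. The claim follows by induction.

At Step 1 we always have $b \leq d_{t}$, and $d_{t} \to 0$ by (a). So for all
large $k$, both before and after Step 1,
\begin{equation} \label{eq:3.6}
 \langle p^{k},x^{k}-x^{*}\rangle \geq \delta.
\end{equation}

\textit{(c) The contradiction.} By (\ref{eq:3.6}),
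$\|p^{k}\| \geq \delta/C>\eta_{t}$ for large $k$, so norm restarts stop, and
(a) forces $m \to \infty$. Each $\beta_{m}$ is used as a step-size, and no
step-size exceeds the current $\beta_{m}$. Therefore $\lambda_{k} \to 0$ and
$\sum_{k}\lambda_{k}=\infty$. Using (\ref{eq:3.6}) again, we find $K$ such that
for $k \geq K$,
\begin{equation} \label{eq:3.7}
 \|y^{k+1}-x^{*}\|^{2}
 \leq \|x^{k}-x^{*}\|^{2}-2\delta\lambda_{k}+C^{2}\lambda_{k}^{2}
 \leq \|x^{k}-x^{*}\|^{2}-\delta\lambda_{k}.
\end{equation}
If $k \geq K$ and $x^{k} \in B$, then (\ref{eq:3.7}) gives
$y^{k+1} \in B \subseteq E_{\mu}$, so that $x^{k+1}=y^{k+1} \in B$. A function
value restart puts the iterate in $B$ by (\ref{eq:3.2}), so at most one occurs
from iteration $K$ on. Thus $x^{k+1}=y^{k+1}$ for all large $k$, and summing
(\ref{eq:3.7}) gives $\sum_{k}\lambda_{k}<\infty$. This contradiction proves
(\ref{eq:3.3}). \QED

\section{Modifications and Implementation} \label{sc:4}

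This section is not needed for Theorem~\ref{thm:3.1}. It records two further
consequences of the proof.

The first concerns the variant (CSGI) of \cite[Section 4]{Kon19}, which differs
from (CSGM) only in generating the tolerances during the run. It uses positive
sequences $\{\alpha''_{l}\}$, $\{\beta''_{m}\}$, $\{\beta'''_{m}\}$ tending to
zero, with $\alpha''_{l}<1$. At the start, and whenever $m$ increases, the pair
$(\eta_{t},d_{t})$ becomes $(\beta''_{m},\beta'''_{m})$ and $l$ becomes $0$. At
a norm restart the pair becomes $\alpha''_{l}(\beta''_{m},\beta'''_{m})$ and $l$
increases by one. Part (a) of our proof needs only positive tolerances, so again
$t \to \infty$. Then either $m \to \infty$, or $m$ is eventually constant and
$l \to \infty$. Either way $\eta_{t} \to 0$ and $d_{t} \to 0$, and parts (b) and
(c) apply verbatim. This proves \cite[Theorem 2]{Kon19}, which asserts (i) and
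(ii) for (CSGI) under the same assumptions.

The second concerns the threshold $\mu'$, which depends on an unknown solution.
In \cite{Kon19} it is suggested to avoid it by raising $\mu$ at each function
value restart. In fact a fixed level suffices.

\begin{theorem} \label{thm:4.1}
Under {\bf (A1)} and {\bf (A2)}, assertions (i) and (ii) hold for (CSGM) and
(CSGI) whenever $\mu>f(x^{0})$.
\end{theorem}
{\bf Proof.} Suppose that $\varphi:=\liminf_{k} f(x^{k})>f^{*}$. Up to and
including (\ref{eq:3.7}), the proof of Theorem~\ref{thm:3.1} uses only
$\mu \geq f(x^{0})$ and $f(x^{*})<\varphi$. Hence $\sum_{k}\lambda_{k}=\infty$,
and (\ref{eq:3.7}) holds with $x^{*}$ replaced by any point $z$ such that
$f(z)<\varphi$, the constants $C$, $\delta$, $K$ depending on $z$. There must be
infinitely many function value restarts, since otherwise we could sum
(\ref{eq:3.7}) as before.

Let $\bar u$ be a limit point of the iterates $x^{k+1}=u^{k}$ produced by these
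restarts. Then $f(\bar u)=\lim_{k}\varphi_{k} \leq \varphi$ and
$f(\bar u) \leq f(x^{0})<\mu$. Choose $r>0$ with
$B(\bar u,3r) \subseteq E_{\mu}$, and put $z=(1-\tau)\bar u+\tau x^{*}$ with
$\tau \in (0,1)$ so small that $\|z-\bar u\| \leq r$. By convexity,
$f(z)<\varphi$. The ball $B(z,2r)$ lies in $E_{\mu}$ and contains
$B(\bar u,r)$, so it contains iterates of arbitrarily large index. By
(\ref{eq:3.7}) for $z$, a late iterate in this ball is followed by
$x^{k+1}=y^{k+1}$ in the same ball. Hence function value restarts stop, which
is a contradiction. \QED

The strict inequality cannot be weakened to $\mu \geq f(x^{0})$. Take
$f(x)=|x_{1}|+2|x_{2}|$, $x^{0}=(1,0)^{\top}$ and $\mu=1$, and let the
subgradient returned at $x^{0}$ always be $g=(1,2)^{\top}$. Then
$f(x^{0}-\lambda g) \geq 1+3\lambda>\mu$ for all $\lambda>0$, so every iteration
ends in a function value restart and the method never leaves $x^{0}$.

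\end{document}
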